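# Influence Without Symmetry in Learning with Conflicts of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user and an ML system prefer different models, the user has a reason to misreport their data, and the system has a reason to ignore the report. Aryal, Termehchy, Vakilian, and Winslett showed that reports can still influence a multidimensional model, for every bias, if the prior is spherically symmetric. We show that the need for symmetry depends on the parity of the dimension. In odd dimensions, every log-concave prior with full support has an equilibrium with exactly $k$ reports, for every bias and every $k$. We also give a criterion for influence that contains the spherical theorem and covers bounded, discrete, and heavy-tailed priors. In every even dimension, we construct log-concave priors, arbitrarily close to the standard Gaussian, for which no equilibrium is influential at a fixed bias.

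## 1 Introduction

ML systems learn from data supplied by users whose goals often differ from those of the system's owner. A loan applicant, for example, may want a more lenient scoring rule than the lender does. The applicant can shape the data they submit, and the lender can discount it. It is therefore not clear whether any report will affect the learned model.

Aryal et al. [1] model this interaction as a game in which the ideal hypotheses of the two parties differ by a bias vector $b\in\mathbb R^d$. Their existence theorem for $d>1$ [1, Theorem 4.3] says that learning is influential for every $b$ if the prior is non-degenerate, has a finite mean, and is spherically symmetric. Their algorithms use another exact structure: independence between the bias direction and its orthogonal complement. Priors produced by training rarely have either property.

In this paper, we show that neither property is needed for influence when $d$ is odd. For every bounded or log-concave prior with mean $\bar w$, it suffices that $\bar w-2b$ lies in the interior of the convex hull of the support. For log-concave priors with full support, equilibria exist with any number of reports.

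We also show that the restriction to odd $d$ is necessary. In each even dimension, an arbitrarily small perturbation of a Gaussian prior can remove all influential equilibria, including those with randomization or infinitely many reports. One mirror symmetry is enough to prevent this.

## 2 Related Work

The game of [1] is the multidimensional quadratic version of *cheap talk* [2]. For $b=0$, optimal quantizers are equilibria [3]. For $d=1$, Kazıklı et al. [4, Theorem 4] prove that a log-concave prior with support $\mathbb R$ has a unique $k$-report equilibrium for every $b$ and $k$. We determine exactly the dimensions in which the existence part of their theorem holds.

In higher dimensions, the existence results we know for arbitrary bias use *symmetry or independence*. They include comparative statements in symmetric environments [5], the uniform prior in two dimensions [6], linear equilibria for i.i.d. coordinates [7], and the results of [1]. In contrast, our conditions in odd dimensions concern only the support and the tails of the prior.

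Chakraborty and Harbaugh [8] obtain influence without symmetry when the sender's preferences are *state-independent*. They rotate a hyperplane and apply the Borsuk–Ulam theorem, and we borrow the idea of searching over hyperplanes topologically. Our user's preferences depend on the state, so the hyperplane must also be perpendicular to the segment joining the two posterior means. This extra constraint is where parity enters.

Finally, Levy and Razin [9] discovered that spillovers between coordinates *limit communication* under large conflicts. Their working paper shows that influential equilibria are then non-generic in their model. Our negative result differs in two ways. It holds within a class of priors for which breakdown is impossible in every odd dimension, and the required bias stays fixed as the prior approaches the Gaussian.

## 3 Model

We use the reduced-form game of [1]. Throughout, $|\cdot|$ is the Euclidean norm.

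**Private dataset.** The user's dataset $D$ determines a learner-optimal hypothesis $w_\ell^*(D)\in\mathbb R^d$. Its prior $\pi$ has a finite mean $\bar w$, and we write $X=w_\ell^*(D)-\bar w$. We assume that $\pi$ is not concentrated on a hyperplane. Otherwise, one passes to the affine hull of the support and projects $b$.

**Utility functions.** The user sends a costless, possibly randomized report $M$. The learner then deploys a hypothesis $\bar w+a$. The learner's utility is $-|a-X|^2$, and the user's is $-|a-X-b|^2$.

**Equilibria.** The strategies form an equilibrium if, almost surely:

- **(E1)** $a=\mathbb E[X\mid M]$;
- **(E2)** $a$ is nearest to $X+b$ among the responses that reports can induce.

As in [1], (E1) defines the learner's response even if the second moment is infinite. In our constructions, the learner treats every unused report as some used one.

**Influence.** An equilibrium *has $k$ reports* if $a$ takes exactly $k$ values, each with positive probability. It is *influential* if $a$ is not almost surely constant. The equilibria we construct have finitely many reports, so they are also influential in the narrower sense of [1]. When second moments are finite, each party's expected *gain* over a non-influential equilibrium is $\mathbb E|a|^2$.

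## 4 Possibility of Influence

*Problem 1: Determine when learning is influential without assuming that the prior is symmetric.*

**Theorem 4.1.** *For every $d\ge1$, the following are equivalent.*

1. *$d$ is odd.*
2. *Every log-concave prior with support $\mathbb R^d$ has an influential equilibrium for every $b$.*
3. *Every such prior has a $k$-report equilibrium for every $b$ and every $k\ge 1$.*

Theorem 5.1 gives $1\Rightarrow3$, the implication $3\Rightarrow2$ is immediate, and Theorem 6.1 gives $2\Rightarrow1$. We first study two reports, for which much weaker assumptions suffice.

### 4.1 A Criterion for Arbitrary Priors

**Setup.** For a unit vector $v$ and $r\in(0,1)$, define the upper quantile and the tail mean

$$q_v(r)=\min\{t:\Pr(v\cdot X>t)\le r\},\qquad m_v(r)=\frac1r\int_0^r q_v(s)\,ds .$$

Suppose the user reveals whether $v\cdot X$ lies in its top $r$-fraction. The two posterior means of $v\cdot X$ are $m_v(r)$ and $-r\,m_v(r)/(1-r)$. The scalar cutoff condition of [1] is then $G(v,r)=0$, where

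$$G(v,r)=\frac{1-2r}{2(1-r)}\,m_v(r)-q_v(r)-v\cdot b .$$

This condition alone does not give an equilibrium, because the posterior means of $X$ need not be parallel to $v$.

Following [10], call a subspace $L$ with orthogonal projection $P$ *self-consistent* if $\mathbb E[X\mid PX]=PX$. The whole space is self-consistent for every prior.

**Lemma 4.2.** *If $L$ is self-consistent, every equilibrium of the game on $L$ with state $PX$ and bias $Pb$ is an equilibrium of the original game. If an orthogonal map $O$ preserves the law of $X$, then $\ker(O-I)$ is self-consistent.*

**Theorem 4.3.** *Let $L$ be a self-consistent subspace of odd dimension, for example $L=\mathbb R^d$ with $d$ odd. Suppose some $p\in(0,\frac12]$ satisfies $G(v,p)\le0$ for all unit $v\in L$. Then there is a two-report equilibrium in which both reports have probability at least $p$. If second moments are finite, its gain is at least $\frac p4\min_{|v|=1}(\mathbb E|v\cdot X|)^2$.*

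Informally, we slide a hyperplane from one tail of the prior to the other, for all normal directions at once. If no position were an equilibrium, this motion would deform the antipodal map of the unit sphere of $L$ into the identity. That is impossible when $\dim L$ is odd.

**Remark 4.4.** Theorem 4.3 contains the spherical theorem of [1]. For a spherically symmetric prior with $d>1$, take a line $L\perp b$, which is self-consistent by Lemma 4.2. For unit $v\in L$, the variable $v\cdot X$ is symmetric and has $0$ in its support. Hence $q_v(\frac12)=0$ and $G(v,\frac12)=0$.

### 4.2 A Geometric Condition

Let $K$ be the convex hull of the support of $\pi$. Define the *tail ratio*

$$\lambda=\limsup_{p\downarrow0}\ \sup_{|v|=1}\frac{m_v(p)}{q_v(p)} .$$

**Corollary 4.5.** *Suppose $d$ is odd, or the law of $X$ is preserved by an orthogonal map of determinant $-1$. Learning is influential whenever $\lambda<2$ and*

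$$\bar w-\frac{2}{2-\lambda}\,b\in\operatorname{int}K .$$

*Every bounded prior and every log-concave prior has $\lambda=1$. For these priors, the condition is $\bar w-2b\in\operatorname{int}K$.*

In particular, learning is influential for every $b$ if $d$ is odd, $K=\mathbb R^d$, and $\lambda<2$.

**Example 4.1.** Consider a loan-scoring rule with an income weight, a credit weight, and an intercept. Let $\pi$ be the empirical distribution of finitely many bootstrap fits that are not coplanar. Learning is influential if $\bar w-2b$ lies strictly inside their convex hull, which a linear program can check. The user may have to randomize at fits on the separating hyperplane.

**Remark 4.6.** The constants are tight already for $d=1$. For the uniform prior on $[0,1]$, the condition reads $|b|<\frac14$, which is also necessary [1]. For Student's distribution with two degrees of freedom,

$$q_v(r)=\frac{1-2r}{\sqrt{2r(1-r)}},\qquad m_v(r)=\frac{\sqrt{2r(1-r)}}r .$$

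Thus $\lambda=2$ and $G(v,r)=-v\cdot b$, so no two-report equilibrium exists when $b\ne0$.

Appendix B contains the proofs for this section.

## 5 Influence with Many Reports

*Problem 2: Determine how many distinct reports an equilibrium can sustain.*

**Definition 5.1.** A density $f$ is *regular* if there are $\kappa\in(1,2)$, $c>0$, and a convex $V:\mathbb R^d\to\mathbb R$ with $V(x)\to\infty$ as $|x|\to\infty$, such that

$$\int e^{V}f<\infty\qquad\text{and}\qquad f(x)\ge c\,e^{-V(\kappa x)}\quad\text{for all }x .$$

Two families are regular with $\kappa=\frac32$.

- *Log-concave densities $e^{-\varphi}$ with support $\mathbb R^d$.* Take $V=\frac23\varphi$. The function $\varphi$ grows at least linearly, and convexity gives $\varphi(x)\le\frac23\varphi(\frac32x)+\frac13\varphi(0)$.
- *Bounded priors convolved with $\mathcal N(0,\eta^2I)$, for any $\eta>0$.* Here $-\log f(x)=|x|^2/(2\eta^2)+O(1+|x|)$, so we can take $V(x)=|x|^2/(4\eta^2)$.

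**Theorem 5.1.** *Suppose $d$ is odd and $X$ has a regular density. For every $b\in\mathbb R^d$ and $k\ge1$, there is a deterministic equilibrium with exactly $k$ reports.*

Equilibria are fixed points of a biased version of Lloyd's iteration. We deform the game into the unbiased Gaussian game and show that equilibrium responses can neither collide nor escape to infinity along the way. The topological degree is therefore constant. In odd dimensions, rotation about an axis reduces this degree to a one-dimensional count, which is positive. Appendix C gives the proof.

**Corollary 5.2.** *The same conclusion holds for even $d$ if the prior is log-concave with support $\mathbb R^d$ and the law of $X$ is preserved by an orthogonal map of determinant $-1$.*

This symmetry need not have any relation to $b$.

## 6 Impossibility of Influence in Even Dimensions

The standard Gaussian is spherically symmetric and factorizes along every bias direction. We now show that, in even dimensions, being close to it does not guarantee influence.

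**Theorem 6.1.** *For every even $d$ there is $\beta_d<\infty$ with the following property. For every $b$ with $|b|\ge\beta_d$ and every $\delta\in(0,\frac12]$, there is a smooth density $e^{-\varphi}$ on $\mathbb R^d$ with mean zero and*

$$(1-\delta)I\preceq\nabla^2\varphi\preceq(1+\delta)I$$

*for which every equilibrium is non-influential.*

By rescaling the prior, every nonzero bias therefore has a non-influential log-concave prior with support $\mathbb R^d$.

Informally, we build into $\varphi$ a matrix $B$ with no real eigenvalue, which exists only for even $d$. In any equilibrium, the covariance $\Sigma$ of the learner's response must nearly satisfy $B\Sigma=\Sigma B^\top$. No nonzero covariance matrix does so. The main work is to bound the error by a small multiple of $\operatorname{tr}\Sigma$, which excludes even equilibria that transmit very little information. Appendix D gives the proof.

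## A Limitations and Future Work

Our existence proofs are topological and give no running-time bound. They also do not identify the user-optimal equilibrium. Under a large bias, some reports may have very small probability, so influence need not mean a large gain. Theorem 6.1 shows that a general guarantee fails in even dimensions, but it does not classify the priors for which influence fails. Such a classification is a natural next step.

## B Missing Proofs of Section 4

**Proof of Lemma 4.2.** The report depends only on $PX$ and independent randomness. Hence $\mathbb E[X\mid M]=\mathbb E[PX\mid M]$, which gives (E1). For $a\in L$, the difference $|a-X-b|^2-|a-PX-Pb|^2$ does not depend on $a$, which gives (E2).

If $L=\ker(O-I)$, then $PO=P$, so $(OX,PX)$ and $(X,PX)$ have the same law. Thus $\mathbb E[X\mid PX]$ is fixed by $O$. It therefore equals its own projection onto $L$, which is $PX$. ∎

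**Proof of Theorem 4.3.** Projection does not change $G(v,\cdot)$ for $v\in L$. By Lemma 4.2, we may assume that $L=\mathbb R^d$ with $d$ odd.

*Smoothing.* Let $X_n=X+Z/n$, where $Z$ is an independent standard Gaussian. Define $q^n,m^n,G_n$ from $X_n$, and put

$$\Phi_n(v,r)=\mathbb E[X_n\mid v\cdot X_n>q^n_v(r)] .$$

Since $X_n$ has a positive density, these functions are continuous in $(v,r)$. The pairs $(v,r)$ and $(-v,1-r)$ describe the same hyperplane, so

$$G_n(-v,1-r)=-G_n(v,r).\tag{1}$$

Suppose that, along a subsequence, $v_n\to v$ and $r_n\to r\in(0,1)$. Then $v_n\cdot X_n\to v\cdot X$ in $L^1$. The quantity $r\,m_v(r)$ is the maximum of $\mathbb E[\psi\,v\cdot X]$ over random variables $0\le\psi\le1$ with mean $r$. It is therefore $1$-Lipschitz in $v\cdot X\in L^1$, and it is continuous in $r$. Hence

$$m^n_{v_n}(r_n)\to m_v(r).\tag{2}$$

By tightness, the numbers $q^n_{v_n}(r_n)$ are bounded. Each limit point $t$ satisfies $\Pr(v\cdot X>t)\le r$, so $t\ge q_v(r)$. Thus $\limsup G_n(v_n,p)\le G(v,p)\le0$. By compactness of the sphere,

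$$\varepsilon_n:=\max_{|v|=1}\,[G_n(v,p)]_+\to0 .$$

*Finding a hyperplane.* For $s\in[-1,1]$, let $r_s=\frac12+s(\frac12-p)$ and

$$F_s(v)=(I-vv^\top)\Phi_n(v,r_s)+\bigl(G_n(v,r_s)+s\varepsilon_n\bigr)v .$$

We have $v\cdot F_{-1}(v)\le0$, and (1) gives $v\cdot F_1(v)\ge0$.

Suppose $F_s(v)$ never vanishes. Straight-line homotopies in $\mathbb R^d\setminus\{0\}$ then join $F_{-1}$ to $v\mapsto-v$ and $F_1$ to $v\mapsto v$. So the antipodal map of the sphere is homotopic to the identity. For odd $d\ge3$, this is false because their degrees are $-1$ and $1$. For $d=1$, it is false because $\mathbb R\setminus\{0\}$ is disconnected.

Hence there are unit vectors $v_n$ and $r_n\in[p,1-p]$ with

$$\Phi_n(v_n,r_n)=m^n_{v_n}(r_n)\,v_n,\qquad |G_n(v_n,r_n)|\le\varepsilon_n.\tag{3}$$

*Passing to the limit.* Let $t_n=q^n_{v_n}(r_n)$ and $\psi_n(x)=\Pr(v_n\cdot(x+Z/n)>t_n)$. Pass to a subsequence on which $(v_n,r_n,t_n)\to(v,r,t)$ and $\psi_n\to\psi$ weak-$*$ in $L^\infty$ of the law of $X$. Almost surely, $0\le\psi\le1$, with $\psi=1$ on $\{v\cdot x>t\}$ and $\psi=0$ on $\{v\cdot x<t\}$.

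Put $m=m_v(r)$. It is positive because $v\cdot X$ is centered and nonconstant. Equations (2) and (3) give

$$\mathbb E\psi(X)=r,\qquad \mathbb E[X\psi(X)]=rm\,v,\qquad t+v\cdot b=\frac{1-2r}{2(1-r)}\,m .$$

Let the user send the first report with probability $\psi(X)$ and the second otherwise. The posterior means are $mv$ and $-\frac{r}{1-r}mv$. The user weakly prefers the first exactly when $v\cdot(X+b)\ge\frac{1-2r}{2(1-r)}m$, that is, when $v\cdot X\ge t$. The user is indifferent at equality. Thus (E1) and (E2) hold.

*Gain.* The function $r\mapsto r\,m_v(r)$ is concave, tends to $0$ at both endpoints, and has maximum $\frac12\mathbb E|v\cdot X|$. Hence $rm\ge\frac12\min(r,1-r)\,\mathbb E|v\cdot X|$, and

$$\mathbb E|a|^2=\frac{(rm)^2}{r(1-r)}\ge\frac p4\,(\mathbb E|v\cdot X|)^2 .\qquad∎$$

**Proof of Corollary 4.5.** If $d$ is odd, take $L=\mathbb R^d$. If $d$ is even and $\det O=-1$, take $L=\ker(O-I)$. The non-real eigenvalues of $O$ come in pairs and $-1$ has odd multiplicity, so $\dim L$ is odd.

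If $\bar w+y\in\operatorname{int}K$, the function $v\mapsto\Pr(v\cdot X>v\cdot y)$ is positive and lower semicontinuous on the sphere. It therefore has a positive minimum. For all smaller $p$, we have $q_v(p)>v\cdot y$ for every $v$. The case $y=0$ shows that $\lambda$ is well defined.

Choose $\lambda'\in(\lambda,2)$ so that $y=-2b/(2-\lambda')$ still satisfies $\bar w+y\in\operatorname{int}K$. For small $p$ and all $v$,

$$G(v,p)\le\tfrac12m_v(p)-q_v(p)-v\cdot b\le-\bigl(1-\tfrac{\lambda'}2\bigr)\bigl(q_v(p)-v\cdot y\bigr)\le0 .$$

Theorem 4.3 now applies.

It remains to compute $\lambda$. We always have $\lambda\ge1$.

*Bounded priors.* Let $H(v)$ be the maximum of $v\cdot x$ on the support of $X$. It is bounded away from zero. For each $\eta>0$, compactness gives a positive lower bound on the mass of $\eta$-balls centered in the support. Hence $H(v)-\eta\le q_v(p)\le m_v(p)\le H(v)$ for small $p$, uniformly in $v$. Thus $\lambda=1$.

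*Log-concave priors.* The function $S(t)=\Pr(v\cdot X>t)$ is log-concave and satisfies $S(0)\ge1/e$ [11]. Let $p<1/e$, $q=q_v(p)$, and $\ell=\log\frac1{ep}$. Concavity of $\log S$ gives $S(t)\le p\,e^{-\ell(t-q)/q}$ for $t\ge q$. Therefore

$$m_v(p)=q+\frac1p\int_q^\infty S(t)\,dt\le q\,(1+1/\ell),$$

and again $\lambda=1$. ∎

## C Missing Proofs of Section 5

We use the Brouwer degree $\deg(F,\Omega)$ of a continuous map $F:\Omega\to\mathbb R^N$ with compact zero set, where $\Omega\subseteq\mathbb R^N$ is open. It has the following standard properties [12].

- If the degree is nonzero, $F$ has a zero.
- It is invariant under homotopies whose zero set in $\Omega\times[0,1]$ is compact.
- It is unchanged when $\Omega$ is replaced by an open subset containing all zeros.
- It is multiplicative for Cartesian products of maps.
- If $F$ is $C^1$ and $DF$ is invertible at every zero, it equals the sum of $\operatorname{sign}\det DF$ over the zeros.

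**Setup.** Fix $k\ge2$, since $k=1$ is trivial. Let $f$ be the density of $X$ and $\gamma$ the standard Gaussian density. For $s\in[0,1]$, define

$$f_s=\frac{f^{1-s}\gamma^s}{\int f^{1-s}\gamma^s},\qquad b_s=(1-s)b,\qquad V_s(x)=(1-s)V(x)+\frac{s|x|^2}{2\kappa^2}.$$

The denominator lies between $\int\min(f,\gamma)>0$ and $1$. Definition 5.1 and Hölder's inequality give constants $c_1,C_1>0$, independent of $s$, with

$$\int e^{V_s}f_s\le C_1,\qquad f_s(x)\ge c_1e^{-V_s(\kappa x)}.\tag{4}$$

Uniformly in $s$, the functions $V_s$ are bounded on compact sets and tend to infinity at infinity.

Let $\Omega\subset(\mathbb R^d)^k$ be the set of tuples $\mathbf a=(a_1,\dots,a_k)$ of distinct points. Define the report regions

$$R_i=\{x:|x+b_s-a_i|\le|x+b_s-a_j|\text{ for all }j\}.$$

Each $R_i$ has nonempty interior, so its mass $p_i$ under $f_s$ is positive. Let $\Phi_i$ be its posterior mean, and put $F_s(\mathbf a)=(a_i-\Phi_i)_{i\le k}$. Since $f^{1-s}\gamma^s\le f+\gamma$, dominated convergence shows that $F_s(\mathbf a)$ is jointly continuous. Every zero of $F_0$ is a deterministic $k$-report equilibrium.

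**Lemma C.1.** *The set $\{(\mathbf a,s)\in\Omega\times[0,1]:F_s(\mathbf a)=0\}$ is compact.*

*Proof.* Take a sequence of zeros, and suppress its index. After passing to a subsequence, $s$ converges, and each $a_i$ either converges or tends to infinity. Call the corresponding indices *near* and *far*. By continuity, it suffices to show that all indices are near and that their limits are distinct.

*No escape.* Suppose there are far indices. Passing to a further subsequence, let $i$ minimize $V_s(a_i)$ among them. Fix $\theta\in(\frac12,\frac1\kappa)$, and let $U$ be the unit ball centered at $\theta a_i$.

For $x\in U$, the distance from $x+b_s$ to $a_i$ is $(1-\theta)|a_i|+O(1)$. Its distance to each near response is $\theta|a_i|+O(1)$. Thus $U$ is eventually covered by far regions, and some far region $R_j$ contains at least a $1/k$ fraction of its volume.

For $|y|\le1$, convexity gives

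$$V_s(\kappa\theta a_i+\kappa y)\le\kappa\theta\,V_s(a_i)+(1-\kappa\theta)\,V_s\!\left(\frac{\kappa y}{1-\kappa\theta}\right)\le\kappa\theta\,V_s(a_i)+O(1).$$

By (4), $\log(1/p_j)\le\kappa\theta\,V_s(a_i)+O(1)$. Since $a_j$ is the posterior mean of $R_j$, Jensen's inequality and (4) also give $e^{V_s(a_j)}\le C_1/p_j$. Therefore

$$V_s(a_i)\le V_s(a_j)\le\kappa\theta\,V_s(a_i)+O(1).$$

This is impossible because $\kappa\theta<1$ and $V_s(a_i)\to\infty$.

*No collision.* Suppose the set $I$ of indices whose responses converge to some point $z$ has at least two elements. A sufficiently small fixed ball $U$ centered at $z-\lim b_s$ is eventually covered by the regions with indices in $I$. One of them, $R_i$, contains at least a $1/k$ fraction of $U$.

Choose $j\in I\setminus\{i\}$, and let $H$ be the hyperplane on which the user is indifferent between $a_i$ and $a_j$. The regions $R_i$ and $R_j$ lie on opposite sides of $H$, and so do their posterior means. Hence

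$$|a_i-a_j|\ge\operatorname{dist}(a_i,H)=\frac1{p_i}\int_{R_i}\operatorname{dist}(x,H)f_s(x)\,dx\ge\int_{R_i\cap U}\operatorname{dist}(x,H)f_s(x)\,dx .$$

There is a fixed $\eta>0$ such that the $\eta$-neighborhood of any hyperplane contains at most a $1/(2k)$ fraction of $U$. By (4), $f_s$ is uniformly bounded below on $U$. The last integral is thus bounded away from zero, contradicting $|a_i-a_j|\to0$. ∎

**Lemma C.2.** *If $d$ is odd, then $\deg(F_1,\Omega)>0$.*

*Proof.* At $s=1$, the state is a standard Gaussian $Z$ and the bias is zero.

*One dimension.* Write $\Omega_1$ and $F^{(1)}$ for the domain and the map when $d=1$. Each $\Phi_i$ is the mean of $Z$ on an interval whose finite endpoints are midpoints of responses. It is smooth and increasing in those endpoints, so $D\Phi$ has nonnegative entries. The $i$th row sum is the derivative under a common translation of all responses:

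$$\frac{d}{dt}\,\mathbb E[Z\mid Z\in R_i+t]\Big|_{t=0}=1-\operatorname{Var}(Z\mid Z\in R_i)<1 .$$

Thus $D\Phi$ has spectral radius below $1$, and $\det(I-D\Phi)>0$. A zero exists by [4, Theorem 4], as stated in Section 2. Hence $\deg(F^{(1)},\Omega_1)>0$.

*Reduction to an axis.* Let $d\ge3$. We use the standard device of perturbing a rotation-equivariant map by the generator of the rotation. Write $a_i=(x_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$, and split $F_1=(F',F'')$ accordingly. Since $d-1$ is even, there is a skew-symmetric matrix $J$ on $\mathbb R^{d-1}$ with $J^2=-I$. Its determinant is $1$.

By rotation invariance,

$$\mathbb E\max_i\Bigl\{Z\cdot(x_i,e^{tJ}y_i)-\tfrac12|a_i|^2\Bigr\}$$

does not depend on $t$. The maximizer at $t=0$ is almost surely unique, so differentiation gives $\sum_ip_i\,\Phi_i\cdot(0,Jy_i)=0$. Since $y_i\cdot Jy_i=0$, it follows that

$$\sum_ip_i\,F''_i\cdot Jy_i=0\quad\text{on }\Omega.\tag{5}$$

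Consider $H_\tau=(F',(1-\tau)F''+\tau J\mathbf y)$, where $J\mathbf y=(Jy_i)_i$. At a zero with $\tau>0$, equation (5) gives $\sum_ip_i|y_i|^2=0$, so $\mathbf y=0$. When $\mathbf y=0$, the regions are slabs perpendicular to the first axis. Then $F''=0$ and $F'=F^{(1)}(\mathbf x)$. Thus every zero of $H_\tau$ lies in the compact zero set of $F_1$, and $\deg(F_1,\Omega)=\deg(H_1,\Omega)$.

The zeros of $H_1$ lie in the open set $\Omega_1\times\mathbb R^{(d-1)k}$. On this set, the homotopy $(F'(\mathbf x,(1-\tau)\mathbf y),J\mathbf y)$ has the same zeros for every $\tau$. It ends at the product map $(F^{(1)}(\mathbf x),J\mathbf y)$, whose degree is $\deg(F^{(1)},\Omega_1)>0$. ∎

**Proof of Theorem 5.1.** Lemmas C.1 and C.2 give $\deg(F_0,\Omega)=\deg(F_1,\Omega)>0$. Hence $F_0$ has a zero. ∎

**Proof of Corollary 5.2.** As in the proof of Corollary 4.5, the fixed subspace $L$ of the symmetry is self-consistent and has odd dimension. The law of $PX$ is log-concave [13] and has support $L$. Apply Theorem 5.1 on $L$, and then Lemma 4.2. ∎

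## D Missing Proofs of Section 6

In this appendix, $C$ denotes constants that depend only on $d$. We write $x\wedge y=xy^\top-yx^\top$ and use the Frobenius norm for matrices. Put

$$\beta=|b|,\qquad \hat b=b/\beta,\qquad Q(x)=\tfrac12|x|^2+b\cdot x .$$

### D.1 Properties of Every Equilibrium

**Lemma D.1.** *Let $X$ have mean zero and a smooth density $f=e^{-\varphi}$ with $\frac12I\preceq\nabla^2\varphi\preceq\frac32I$. Let $a$ be the learner's response in any equilibrium, for any bias, and put $\sigma^2=\mathbb E|a|^2$. Then:*

1. $\mathbb E[\nabla\varphi(X)\wedge a]=0$;
2. $\mathbb E\bigl[|Q(a)|\,|a|\bigr]\le C\sigma^2$;
3. $\mathbb E|a|\le18\sigma^2$;
4. $\mathbb E\bigl[|a|\,|X-a|^2\bigr]\le C\sigma^2$.

*Proof.* By (E1), $\mathbb E[X\mid a]=a$ and $\mathbb Ea=0$. All moments of $X$ and $a$ are finite. Let $\mathcal A$ be the support of the law of $a$, and define

$$u(x)=\sup_{y\in\mathcal A}\bigl\{y\cdot(x+b)-\tfrac12|y|^2\bigr\}=\tfrac12|x+b|^2-\tfrac12\operatorname{dist}(x+b,\mathcal A)^2 .$$

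The function $u$ is convex and grows at most quadratically, so its gradient grows at most linearly. By (E2), the supremum at $x=X$ is almost surely attained at $y=a$. Convex functions are differentiable almost everywhere, so $a=\nabla u(X)$ almost surely. Moreover,

$$\mathbb E[u(X)\mid a]=Q(a).\tag{6}$$

Jensen's inequality gives $u(a)\le Q(a)$, and choosing $y=a$ in the supremum gives the reverse inequality. The affine minorant with slope $a$ therefore touches $u$ at both $X$ and $a$. Thus, almost surely,

$$a\in\partial u(x)\quad\text{for every }x\text{ on the segment }[a,X].\tag{7}$$

*Part 1.* The density $f$ and its first two derivatives have Gaussian decay. Integration by parts gives

$$\mathbb E[\partial_i\varphi(X)\,a_j]=-\int\partial_if\,\partial_ju=\int u\,\partial_i\partial_jf,$$

which is symmetric in $i$ and $j$.

*Part 2.* Since $\nabla^2\varphi\succeq\frac12I$, the Brascamp–Lieb inequality [13] gives $\operatorname{Var}F(X)\le2\,\mathbb E|\nabla F(X)|^2$ for locally Lipschitz, square-integrable $F$. Applied to the coordinates, it gives $\sigma^2\le\mathbb E|X|^2\le2d$. Applied to $u$, together with (6), it gives

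$$\operatorname{Var}Q(a)\le\operatorname{Var}u(X)\le2\sigma^2 .$$

Also $\mathbb EQ(a)=\sigma^2/2$. Hence $\mathbb EQ(a)^2\le(2+d/2)\sigma^2$, and the claim follows from Cauchy–Schwarz.

*Part 3.* Let $(X',a')$ be an independent copy of $(X,a)$. By (7), $a\in\partial u(a)$ and $a'\in\partial u(X')$. Monotonicity of $\partial u$ gives $(a-a')\cdot(a-X')\ge0$. Equivalently,

$$T:=(a-a')\cdot(X'-a')\le|a-a'|^2 .$$

Since $\mathbb ET=0$, we get $\mathbb E|T|=2\,\mathbb ET_+\le4\sigma^2$. Since $\mathbb E[T\mid X',a']=-a'\cdot(X'-a')$, we also get $\mathbb E|a'\cdot(X'-a')|\le4\sigma^2$. The identity

$$a\cdot X'=T+a'\cdot(X'-a')+a\cdot a'$$

then yields $\mathbb E|a\cdot X'|\le9\sigma^2$.

On any line, the negative logarithm of the conditional density of $X'$ has second derivative at most $\frac32$. Comparison with a Gaussian at the mode bounds this density by $\sqrt{3/(4\pi)}<\frac12$. Thus, for every unit $v$, the density of $v\cdot X'$ is at most $\frac12$, and so $\mathbb E|v\cdot X'|\ge\frac12$. By independence, $\mathbb E|a\cdot X'|\ge\frac12\mathbb E|a|$.

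*Part 4.* At points where $u$ is differentiable, let $S(x)=\frac12(x+\nabla u(x))$. Monotonicity gives $|S(x)-S(y)|\ge\frac12|x-y|$. So $S$ has a $2$-Lipschitz inverse on its image, and

$$\int F(S(x))\,dx\le2^d\int F(x)\,dx\quad\text{for every Borel }F\ge0.\tag{8}$$

In particular, preimages of null sets are null, so $u$ is differentiable at $S(x)$ for almost every $x$. Since $f>0$, (7) implies $\nabla u(S(x))=\nabla u(x)$ almost everywhere. Taking $F=|\nabla u|\,e^{-\varphi}$ in (8) gives

$$\mathbb E\bigl[|a|\,e^{\varphi(X)-\varphi(S(X))}\bigr]\le2^d\,\mathbb E|a| .$$

By $e^t\ge t$, convexity, and $\nabla^2\varphi\succeq\frac12I$,

$$e^{\varphi(X)-\varphi(S(X))}\ge\tfrac12\bigl(\varphi(X)-\varphi(a)\bigr)\ge\tfrac12\nabla\varphi(a)\cdot(X-a)+\tfrac18|X-a|^2 .$$

The linear term has conditional mean zero given $a$. Hence $\mathbb E[|a|\,|X-a|^2]\le2^{d+3}\,\mathbb E|a|$, and Part 3 completes the proof. ∎

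### D.2 The Matrix

**Lemma D.2.** *Let $d$ be even. There are a symmetric matrix $A$, a vector $c$, and $\alpha>0$ such that $B=A-c\hat b^\top$ satisfies*

$$\|B\Sigma-\Sigma B^\top\|\ge\alpha\operatorname{tr}\Sigma\quad\text{for every symmetric }\Sigma\succeq0 .$$

*The quantities $\|A\|$, $|c|$, and $\alpha$ depend only on $d$.*

*Proof.* The construction is pole placement from linear control. Choose orthonormal coordinates with $\hat b=d^{-1/2}(1,\dots,1)$, and let $A=\operatorname{diag}(1,\dots,d)$. Then

$$\det(zI-B)=\prod_{j}(z-j)+d^{-1/2}\sum_jc_j\prod_{l\ne j}(z-l).$$

By Lagrange interpolation, we can choose $c$ so that this polynomial is $z^d+1$. Since $d$ is even, $B$ has no real eigenvalue.

Suppose $B\Sigma=\Sigma B^\top$ for some nonzero $\Sigma\succeq0$. Then $B$ preserves the range of $\Sigma$. On that range, $\Sigma$ is positive definite and $N=B\Sigma$ is symmetric. The restriction of $B$ equals $N\Sigma^{-1}$, which is similar to the symmetric matrix $\Sigma^{-1/2}N\Sigma^{-1/2}$. So $B$ has a real eigenvalue, a contradiction.

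We can therefore take $\alpha$ to be the minimum of $\|B\Sigma-\Sigma B^\top\|$ over the compact set $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. ∎

### D.3 Proof of Theorem 6.1

**Construction.** Fix a smooth radial function $\chi$ that equals $1$ for $|y|\le3$ and $0$ for $|y|\ge4$. With $A$ and $c$ from Lemma D.2, define

$$h(y)=\tfrac12\,y\cdot Ay+\tfrac12\,\chi(y)\,|y|^2\,(c\cdot y).$$

The second and third derivatives of $h$ are bounded by $C$, and $\nabla h(0)=0$. Choose $\varepsilon>0$ with $\varepsilon\sup\|\nabla^2h\|\le\delta$, and set

$$\varphi(x)=\tfrac12|x|^2+\varepsilon\beta^2h(x/\beta)+\tau\cdot x+\log\mathcal Z(\tau),$$

where $\mathcal Z(\tau)$ normalizes $e^{-\varphi}$. The Hessian is $I+\varepsilon\nabla^2h(x/\beta)$, so it satisfies the required bounds.

The function $\mathcal Z$ is smooth and tends to infinity as $|\tau|\to\infty$. Choose $\tau\in\mathbb R^d$ to minimize it. The condition $\nabla\mathcal Z(\tau)=0$ says that $e^{-\varphi}$ has mean zero.

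**Pointwise estimates.** Let $g(x)=\beta\nabla h(x/\beta)$, so that $\nabla\varphi(x)=x+\varepsilon g(x)+\tau$. We have $|g(x)|\le C|x|$, and the second derivatives of $g$ are bounded by $C/\beta$.

For $|x|\le3\beta$, direct differentiation gives

$$g(x)=Ax+\frac{|x|^2}{2\beta}\,c+\frac{c\cdot x}{\beta}\,x=Bx+\frac{Q(x)}{\beta}\,c+\frac{c\cdot x}{\beta}\,x .$$

For $|x|\ge3\beta$, we have $Q(x)\ge\beta|x|/2$, and so $|g(x)-Bx|\le C\,Q(x)/\beta$. Since $x\wedge x=0$, both cases give

$$\|(g(x)-Bx)\wedge x\|\le\frac C\beta\,|Q(x)|\,|x| .\tag{9}$$

**Excluding influence.** Let $a$ be the learner's response in any equilibrium. Put $\Sigma=\mathbb E[aa^\top]$, so that $\sigma^2=\operatorname{tr}\Sigma$.

We have $\mathbb E[X\wedge a]=\mathbb E[a\wedge a]=0$ and $\mathbb E[\tau\wedge a]=0$. Since $\varepsilon>0$, Part 1 of Lemma D.1 gives

$$\mathbb E[g(X)\wedge a]=0 .$$

Expand $g(X)$ about $a$. The linear term has conditional mean zero given $a$, and the remainder has norm at most $C|X-a|^2/\beta$. Part 4 of Lemma D.1 then gives

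$$\|\mathbb E[g(a)\wedge a]\|\le\frac C\beta\,\sigma^2 .$$

Combining this with (9), Part 2 of Lemma D.1, and Lemma D.2, we obtain

$$\alpha\sigma^2\le\|B\Sigma-\Sigma B^\top\|=\|\mathbb E[Ba\wedge a]\|\le\frac C\beta\,\sigma^2 .$$

The constants $C$ and $\alpha$ depend only on $d$. If $\beta\ge\beta_d:=2C/\alpha$, this forces $\sigma=0$. Hence $a=0$ almost surely, and the equilibrium is non-influential. ∎
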